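\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Riccati-free proof of the turnpike property for zero-sum stochastic linear quadratic differential games with Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
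\maketitle

\noindent{\bf Abstract:} Li, Wu and Zhang proved an exponential turnpike estimate for homogeneous zero-sum stochastic linear quadratic (SLQ) differential games with Markovian regime switching. They assume that the uncontrolled system is $L^2$-stable and that the performance functional is uniformly convex-concave, with a constant independent of the horizon. We give a short, self-contained proof under the same assumptions. It uses neither Riccati equations nor backward stochastic differential equations, and it treats finite and infinite horizons together. The first-order condition is tested against two projections of the saddle strategy. One test gives exponential decay, and the other turns an integral bound on the controls into a pointwise one. The same tools bound the mean-square distance between the finite- and infinite-horizon optimal triples by $K|x|^2e^{-\mu T}$, uniformly over $[0,T]$.

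\medskip
\noindent{\bf Keywords:} Zero-sum stochastic differential games; Linear quadratic; Turnpike property; Regime switching; Coercivity.

\section{Introduction}\label{sec-1}

On a complete probability space $(\Omega,\cF,\mathbb P)$, let $W$ be a standard one-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on $\cS=\{1,\dots,L\}$ with generator $[\pi_{ij}]$.\footnote{Independence is tacit in \cite{LWZ}. It is automatic when $W$ is a Brownian motion and $\alpha$ is a finite Markov chain with respect to one filtration.} We write $\mathbb F=\{\cF_t\}_{t\ge0}$ for their augmented natural filtration. For $0\le t<T\le\infty$, let $L^2_{\mathbb F}([t,T];\R^d)$ be the Hilbert space of progressively measurable processes $f$ with $\E\int_t^T|f(r)|^2dr<\infty$. If $T=\infty$, then $[t,T]$ stands for $[t,\infty)$.

Two players choose controls $u_k\in\cU_k[0,T]\triangleq L^2_{\mathbb F}([0,T];\R^{m_k})$, $k=1,2$. With $u=(u_1^\top,u_2^\top)^\top$ and $m=m_1+m_2$, the $\R^n$-valued state obeys
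\begin{equation}\label{state}
dX(t)=\big[A(\alpha_t)X(t)+B(\alpha_t)u(t)\big]dt+\big[C(\alpha_t)X(t)+D(\alpha_t)u(t)\big]dW(t),
\end{equation}
with $X(0)=x$ and $\alpha_0=i$. The performance functional is
\begin{equation}\label{cost}
J_T(x,i;u_1,u_2)\triangleq\E\int_0^T\left\langle G(\alpha_t)\begin{pmatrix}X(t)\\u(t)\end{pmatrix},\begin{pmatrix}X(t)\\u(t)\end{pmatrix}\right\rangle dt,\qquad
G(j)\triangleq\begin{pmatrix}Q(j)&S(j)^\top\\S(j)&R(j)\end{pmatrix}.
\end{equation}
Here $A(j),C(j)\in\R^{n\times n}$ and $B(j),D(j)\in\R^{n\times m}$, and $G(j)$ is a symmetric matrix of order $n+m$. Player 1 minimizes \eqref{cost} and Player 2 maximizes it. For $T\in(0,\infty]$ this leads to the following problem.

\medskip
\noindent\textbf{Problem (M-ZLQ)$_T$.} Given $(x,i)\in\R^n\times\cS$, find $(\bar u_{1,T},\bar u_{2,T})\in\cU_1[0,T]\times\cU_2[0,T]$ such that, for all $(u_1,u_2)$ in this space,
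\[
J_T(x,i;\bar u_{1,T},u_2)\le J_T(x,i;\bar u_{1,T},\bar u_{2,T})\triangleq V_T(x,i)\le J_T(x,i;u_1,\bar u_{2,T}).
\]

Such a pair is an \emph{open-loop saddle strategy}. Together with its state $\bar X_T$ it forms an \emph{optimal triple}. Assume that $J_T$ is uniformly convex in $u_1$ and uniformly concave in $u_2$, with one constant for all $T$, and that the uncontrolled system is $L^2$-stable. These are conditions (A1)--(A2) of Section \ref{sec-2}, and the second one makes $J_\infty$ well defined. Under these conditions Li, Wu and Zhang \cite[Theorem 5.2]{LWZ} obtained the \emph{exponential turnpike property}
\begin{equation}\label{turnpike}
\E\Big[|\bar X_T(t)-\bar X_\infty(t)|^2+\sum_{k=1}^2|\bar u_{k,T}(t)-\bar u_{k,\infty}(t)|^2\Big]\le K|x|^2\big[e^{-\mu(T-t)}+e^{-\mu t}\big],\qquad t\in[0,T],
\end{equation}
where $K,\mu>0$ do not depend on $T$, $x$ or $i$. The purpose of this paper is to prove \eqref{turnpike} by elementary means.

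The Hilbert space treatment of zero-sum SLQ games goes back to Mou and Yong \cite{MY}. Sun \cite{Sun} solved the associated Riccati equation under uniform convexity-concavity, and Wu, Li and Zhang \cite{WLZ} did so for the coupled equations that arise with regime switching.

Turnpike properties for SLQ control were obtained by Sun, Wang and Yong \cite{SWY}. Regime switching was treated by Mei, Wang and Yong \cite{MWY}, and indefinite costs by Hu, Li, Wang and Xiong \cite{HLWX}. The works closest to this one are \cite{LWZ} and its predecessor without switching, Sun and Yong \cite{SY}. Both proceed through Riccati equations. The proof in \cite{LWZ} starts from the solvability theorem of \cite{WLZ} and from forward-backward optimality systems on both horizons. It then shows that the Riccati solutions converge, that their limit is a stabilizing solution of the algebraic equations, and that the convergence is exponential. Finally it compares two closed-loop systems. For deterministic control, Gr\"une, Schaller and Schiela \cite{GSS} derive turnpike estimates instead from horizon-independent bounds for the optimality system, and our point of view is close to theirs.

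Under (A1)--(A2), the argument and its debts can be summarized as follows.
\begin{enumerate}
\item Reversing the sign of the second player's test control makes the first-order condition coercive. This is the familiar passage from a saddle function to a monotone operator \cite{Roc}. Testing against the tail of the saddle strategy then gives exponential decay, uniformly in $T\le\infty$ (Proposition \ref{prop-decay}). This step is in the spirit of Datko's theorem \cite{Dat}, and similar Lyapunov functions are used in model predictive control \cite{GMTT}.

\item That decay bounds the controls only after integration in time, whereas \eqref{turnpike} is pointwise. In \cite{LWZ} pointwise bounds come from the Riccati feedback. We obtain them from a second test control, built by averaging out the Brownian increments on a short interval (Proposition \ref{prop-local}). Isolating these increments is the idea behind the decoupling method of Geiss and Ylinen \cite{GY} for backward equations; see Zhou \cite{Zhou} for forward-backward systems. We prove the few facts about this averaging that we need.

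\item It follows that both optimal triples decay exponentially, and \eqref{turnpike} is then the triangle inequality (Theorem \ref{thm-turnpike}). A short supplement, not needed for \eqref{turnpike}, replaces its right-hand side by $K|x|^2e^{-\mu T}$ (Theorem \ref{thm-uniform}).
\end{enumerate}
Besides basic It\^o calculus, we use only the Lax--Milgram lemma and Lebesgue's differentiation theorem. The solvability of the Riccati equations and the feedback formulas, which are separate results in \cite{LWZ,WLZ}, are neither used nor reproved.

Section \ref{sec-2} states the assumptions and an energy estimate. Section \ref{sec-3} solves the game for every horizon. Section \ref{sec-4} carries out the two tests, and Section \ref{sec-5} deduces the turnpike property.

\section{Preliminaries}\label{sec-2}

We fix the initial regime $i$ and omit the argument $\alpha_r$ from the coefficients. For a random vector $\xi$ and processes $f,g$, put
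\[
\|\xi\|\triangleq(\E|\xi|^2)^{1/2},\qquad \ip{f}{g}_{t,T}\triangleq\E\int_t^T\ip{f(r)}{g(r)}\,dr,\qquad \|f\|_{t,T}\triangleq\ip{f}{f}_{t,T}^{1/2}.
\]
Controls in $\cU[t,T]\triangleq L^2_{\mathbb F}([t,T];\R^m)$ are extended by zero outside $[t,T]$.

\begin{definition}
A \emph{trajectory from time $t$} is a pair $z=(X,u)$ that satisfies \eqref{state} on $[t,\infty)$, where $u\in\cU[t,\infty)$ and $X(t)$ is square integrable and $\cF_t$-measurable. It is \emph{free} if $u=0$. For $v\in\cU[0,\infty)$, we denote by $\cL v$ the trajectory from time $0$ with initial state $0$ and control $v$.
\end{definition}

Trajectories from time $t$ form a vector space, and $\cL$ is linear. If $v\in\cU[t,\infty)$, then the state of $\cL v$ vanishes on $[0,t]$. We make the assumptions of \cite{LWZ}.

\medskip
\noindent\textbf{(A1).} For some $\delta>0$, all $T\in(0,\infty]$, all $i\in\cS$ and all $u_k\in\cU_k[0,T]$,
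\[
J_T(0,i;u_1,0)\ge\delta\|u_1\|_{0,T}^2,\qquad J_T(0,i;0,u_2)\le-\delta\|u_2\|_{0,T}^2.
\]
\noindent\textbf{(A2).} For every $(x,i)$, the solution of \eqref{state} with $u=0$ satisfies $\|X\|_{0,\infty}<\infty$.
\medskip

The letter $K$ denotes a positive constant that may change from line to line. It depends only on the coefficients, the generator and $\delta$. The following estimate is standard; compare \cite[Proposition 3.2]{SY}. We include its proof.

\begin{proposition}\label{prop-energy}
Let (A2) hold. There are positive definite matrices $\Sigma(j)$, $j\in\cS$, and a constant $c>0$ with the following property. For every trajectory $z=(X,u)$ from time $t$, the function $\varphi(r)\triangleq\E\ip{\Sigma(\alpha_r)X(r)}{X(r)}$ is locally absolutely continuous and
\begin{equation}\label{dissipation}
\varphi'(r)\le-\|X(r)\|^2+c\|u(r)\|^2\qquad\text{for a.e. }r\ge t.
\end{equation}
Consequently, for $t<T\le\infty$,
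\begin{equation}\label{energy}
\sup_{r\in[t,T]}\|X(r)\|+\|z\|_{t,T}\le K\big(\|X(t)\|+\|u\|_{t,T}\big).
\end{equation}
\end{proposition}

\begin{proof}
On $L$-tuples of symmetric $n\times n$ matrices, define the linear map
\[
(\cA P)(j)\triangleq P(j)A(j)+A(j)^\top P(j)+C(j)^\top P(j)C(j)+\sum_{l}\pi_{jl}P(l),
\]
and let $\mathbf I=(I,\dots,I)$. For the uncontrolled state starting at $(x,i)$, It\^o's formula shows that $\E\ip{(e^{(\tau-r)\cA}\mathbf I)(\alpha_r)X(r)}{X(r)}$ is constant in $r\in[0,\tau]$. Hence $\E|X(\tau)|^2=\ip{(e^{\tau\cA}\mathbf I)(i)x}{x}$. By (A2), the integral $\Sigma\triangleq2\int_0^\infty e^{\tau\cA}\mathbf I\,d\tau$ converges, and its components are positive definite. As $\tau\to\infty$,
\[
e^{\tau\cA}\mathbf I=\mathbf I+\cA\int_0^\tau e^{r\cA}\mathbf I\,dr\longrightarrow\mathbf I+\tfrac12\cA\Sigma .
\]
Integrability forces this limit to be zero, so $\cA\Sigma=-2\mathbf I$. For an arbitrary trajectory, It\^o's formula now gives
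\[
\varphi'=\E\big[-2|X|^2+2\ip{(B^\top\Sigma+D^\top\Sigma C)X}{u}+\ip{\Sigma Du}{Du}\big].
\]
In both uses of It\^o's formula the local martingales have mean zero, because $\E\sup_r|X(r)|^2$ is finite on bounded intervals. Young's inequality yields \eqref{dissipation}. Since $\varphi(r)$ is comparable to $\|X(r)\|^2$, integration yields \eqref{energy}.
\end{proof}

In particular $\|\cL v\|_{0,\infty}\le K\|v\|_{0,\infty}$. Moreover, every control in $\cU[0,\infty)$ has a square integrable state, so it is admissible for Problem (M-ZLQ)$_\infty$.

\section{The unique solvability of the game}\label{sec-3}

Let $\sigma\triangleq\operatorname{diag}(I_{m_1},-I_{m_2})$. For $v\in\cU[t,T]$, put $a=\cL(v_1,0)$ and $b=\cL(0,v_2)$. As $G$ is symmetric,
\[
\ip{G(a+b)}{a-b}_{t,T}=J_T(0,i;v_1,0)-J_T(0,i;0,v_2).
\]
Thus (A1) gives the coercivity inequality
\begin{equation}\label{coercive}
\delta\|v\|_{t,T}^2\le\ip{G\cL v}{\cL\sigma v}_{t,T},\qquad v\in\cU[t,T],\quad 0\le t<T\le\infty.
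\end{equation}

\begin{definition}
A trajectory $z$ is \emph{critical on $[t,T]$} if $\ip{Gz}{\cL v}_{t,T}=0$ for all $v\in\cU[t,T]$.
\end{definition}

A trajectory that is critical on $[t,T]$ is also critical on $[t',T]$ for $t<t'<T$, since $\cL v$ vanishes before $t'$ whenever $v$ does.

\begin{theorem}\label{thm-solvable}
Let (A1)--(A2) hold and $T\in(0,\infty]$. For every $(x,i)$, Problem (M-ZLQ)$_T$ has exactly one open-loop saddle strategy $\bar u_T$. Its trajectory $\bar z_T\triangleq(\bar X_T,\bar u_T)$ is critical on $[0,T]$.
\end{theorem}

\begin{proof}
The trajectory of $u\in\cU[0,T]$ is $z=z_0+\cL u$, where $z_0$ is the free trajectory starting at $x$. For $v\in\cU[0,T]$ and $\lambda\in\R$,
\[
J_T(x,i;u+\lambda v)=J_T(x,i;u)+2\lambda\ip{Gz}{\cL v}_{0,T}+\lambda^2J_T(0,i;v).
\]
The last term is nonnegative for $v=(v_1,0)$ and nonpositive for $v=(0,v_2)$. So $u$ is a saddle strategy exactly when the linear term vanishes for both kinds of $v$, that is, when $z$ is critical on $[0,T]$. Since $\sigma$ is invertible, this means
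\[
\ip{G\cL u}{\cL\sigma v}_{0,T}=-\ip{Gz_0}{\cL\sigma v}_{0,T}\qquad\text{for all }v\in\cU[0,T].
\]
By \eqref{energy} and \eqref{coercive}, the left side is a bounded coercive bilinear form on $\cU[0,T]$ and the right side is a bounded linear functional. The Lax--Milgram lemma states that such an equation has exactly one solution $u$.
\end{proof}

\section{Decay properties of the open-loop saddle strategy}\label{sec-4}

Our first test control is the tail of the control itself, with the sign of its second component reversed.

\begin{proposition}\label{prop-decay}
Let (A1)--(A2) hold. There are $K,\mu>0$ such that, whenever $0\le s<T\le\infty$ and $z=(X,u)$ is critical on $[s,T]$,
\begin{equation}\label{decay}
\|X(t)\|^2+\|z\|_{t,T}^2\le Ke^{-\mu(t-s)}\|X(s)\|^2,\qquad t\in[s,T].
\end{equation}
\end{proposition}

\begin{proof}
Fix $t\in[s,T)$ and let $w=u\mathbf 1_{[t,T]}$. On $[t,T]$, the difference $z-\cL w$ is the free trajectory starting at $X(t)$. By \eqref{coercive}, criticality and \eqref{energy},
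\[
\delta\|w\|_{t,T}^2\le\ip{G\cL w}{\cL\sigma w}_{t,T}=-\ip{G(z-\cL w)}{\cL\sigma w}_{t,T}\le K\|X(t)\|\,\|w\|_{t,T}.
\]
Hence $\|u\|_{t,T}\le K\|X(t)\|$. There is therefore $\mu>0$, depending on the same data as $K$, such that
\[
\Psi(t)\triangleq\varphi(t)+c\|u\|_{t,T}^2\le\mu^{-1}\|X(t)\|^2 .
\]
By \eqref{dissipation}, $\Psi'(t)\le-\|X(t)\|^2\le-\mu\Psi(t)$ almost everywhere. Thus $\Psi(t)\le\mu^{-1}e^{-\mu(t-s)}\|X(s)\|^2$. By \eqref{energy}, the left side of \eqref{decay} is at most $K\Psi(t)$.
\end{proof}

We keep this $\mu$ from now on. To bound the control at a given time, we shall show that its energy on an interval of length $h$ is $O(h)$.

Fix $0\le t<s<\infty$ and put $h=s-t$. Let $\cH$ be the $\sigma$-field generated by the increments of $W$ on $[t,s]$. Let $\cG$ be generated by the null sets, the whole chain $\alpha$, and the increments of $W$ on $[0,t]$ and on $[s,\infty)$. These two $\sigma$-fields are independent. Set $\Pi\triangleq\E[\,\cdot\mid\cG]$. This operator fixes $\cF_t$-measurable variables, and it commutes with time integrals and with multiplication by the coefficients.

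For $r\ge s$, the operator $\Pi$ also preserves $\cF_r$-measurability. Indeed $\cF_r=(\cF_r\cap\cG)\vee\cH$, and $\Pi(\eta_1\eta_2)=\eta_1\E\eta_2$ for bounded $\eta_1,\eta_2$ measurable with respect to $\cF_r\cap\cG$ and $\cH$, respectively. So $\Pi$ acts on elementary adapted processes on $[s,\infty)$, and by density on $L^2_{\mathbb F}([s,\infty);\R^d)$. For square integrable progressive $f$ we have
\begin{equation}\label{ito}
\Pi\int_t^sf\,dW=0,\qquad \Pi\int_s^rf\,dW=\int_s^r\Pi f\,dW\quad(r\ge s).
\end{equation}
By the It\^o isometry it suffices to check this for $f=\eta\mathbf 1_{(a,b]}$, with $\eta$ bounded and $\cF_a$-measurable. If $(a,b]\subset(t,s]$, then $W(b)-W(a)$ is independent of $\cG\vee\cF_a$. If $a\ge s$, it is $\cG$-measurable. This proves \eqref{ito}. Applying $\Pi$ to the integral form of \eqref{state}, we conclude that
\begin{equation}\label{invariance}
\text{if $z$ is a trajectory from time $s$, then so is $\Pi z$.}
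\end{equation}

For a square integrable progressive process $f$ on $[t,\infty)$, define
\[
(\Lambda f)(r)\triangleq\begin{cases}f(r),&t\le r<s,\\ f(r)-\Pi f(r),&r\ge s.\end{cases}
\]
Processes that start earlier are first restricted to $[t,\infty)$. At each time, $\Lambda$ acts as an orthogonal projection of $L^2(\Omega)$ that commutes with $G$ and $\sigma$. In particular $\Lambda^2=\Lambda$ and
\begin{equation}\label{symmetric}
\ip{G\Lambda f}{g}_{a,b}=\ip{Gf}{\Lambda g}_{a,b},\qquad t\le a<b\le\infty.
\end{equation}
Our second test control is $\sigma\Lambda u$. It is useful because $\Lambda$ commutes with the dynamics up to an error of order $\sqrt h$.

\begin{proposition}\label{prop-local}
Let (A1)--(A2) hold and $s\le T\le\infty$. Let $z=(X,u)$ be a trajectory from time $t$ with $u\in\cU[t,T]$. Put $N\triangleq\|X(t)\|+\|u\|_{t,T}$ and $v\triangleq\sigma\Lambda u\in\cU[t,T]$. Then
\begin{equation}\label{commutator}
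\|\Lambda z-\cL\Lambda u\|_{t,\infty}\le K\sqrt h\,N,\qquad \|\Lambda\cL v-\cL v\|_{t,\infty}\le K\sqrt h\,\|v\|_{t,T},
\end{equation}
and
\begin{equation}\label{local}
\delta\|v\|_{t,T}^2\le\ip{Gz}{\cL v}_{t,T}+K\sqrt h\,N\|v\|_{t,T}.
\end{equation}
\end{proposition}

\begin{proof}
Let $(Y,0)$ be the free trajectory from time $t$ with $Y(t)=X(t)$. Since $\Lambda u=u$ on $[t,s)$, the state of $\cL\Lambda u$ equals $X-Y$ on $[t,s]$. So on $[t,s)$ we have $\Lambda z-\cL\Lambda u=(Y,0)$, and \eqref{energy} gives $\|Y\|_{t,s}\le K\sqrt h\,N$.

On $[s,\infty)$, the difference $\Lambda z-\cL\Lambda u$ is a trajectory by \eqref{invariance}, and it is free. By \eqref{ito} and $\Pi X(t)=Y(t)$, its initial state is
\[
Y(s)-\Pi X(s)=\int_t^sAY\,dr+\int_t^sCY\,dW-\Pi\int_t^s(AX+Bu)\,dr.
\]
The Cauchy--Schwarz inequality, the It\^o isometry and \eqref{energy} bound the norm of this vector by
\[
K\big(\sqrt h\,\|Y\|_{t,s}+\|Y\|_{t,s}+\sqrt h\,\|z\|_{t,s}\big)\le K\sqrt h\,N.
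\]
Now \eqref{energy} on $[s,\infty)$ gives the first inequality in \eqref{commutator}. The second is the first one applied to the trajectory $\cL v$, whose state at time $t$ is zero and whose control satisfies $\Lambda v=v$.

Finally, \eqref{coercive} and \eqref{symmetric} give
\[
\delta\|v\|_{t,T}^2\le\ip{G\cL\Lambda u}{\cL v}_{t,T}
=\ip{Gz}{\cL v}_{t,T}+\ip{Gz}{\Lambda\cL v-\cL v}_{t,T}-\ip{G(\Lambda z-\cL\Lambda u)}{\cL v}_{t,T}.
\]
By \eqref{energy} and \eqref{commutator}, each of the last two terms is at most $K\sqrt h\,N\|v\|_{t,T}$ in absolute value.
\end{proof}

\section{The turnpike property}\label{sec-5}

We can now prove the theorem of Li, Wu and Zhang. A control is an equivalence class in $L^2$, so the statement also specifies for which representatives the estimate holds at every time.

\begin{theorem}\label{thm-turnpike}
Let (A1)--(A2) hold. There are $K,\mu>0$ such that, for all $T\in(0,\infty]$ and $(x,i)\in\R^n\times\cS$,
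\begin{equation}\label{pointwise}
\E\big[|\bar X_T(t)|^2+|\bar u_T(t)|^2\big]\le K|x|^2e^{-\mu t}\qquad\text{for a.e. }t\in[0,T].
\end{equation}
This holds for every $t\in[0,T]$ after $\bar u_T$ is modified on a Lebesgue null set of times, and no modification is needed if $\bar u_T$ is mean-square continuous. For such representatives and every $T<\infty$, the turnpike estimate \eqref{turnpike} holds for all $t\in[0,T]$. For arbitrary representatives it holds for a.e.\ $t$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm-solvable} and Proposition \ref{prop-decay},
\begin{equation}\label{N-bound}
\|\bar X_T(t)\|+\|\bar u_T\|_{t,T}\le K|x|e^{-\mu t/2}\qquad\text{for all }t\in[0,T].
\end{equation}
Let $0\le t<s<T$, and apply \eqref{local} to the restriction of $\bar z_T$ to $[t,\infty)$. The first term on the right vanishes by criticality, and \eqref{N-bound} bounds $N$. Since $|v|=|\bar u_T|$ on $[t,s)$, we obtain
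\[
\int_t^s\E|\bar u_T(r)|^2dr\le\|v\|_{t,T}^2\le K(s-t)|x|^2e^{-\mu t}.
\]
Divide by $s-t$ and let $s\downarrow t$. Lebesgue's differentiation theorem and \eqref{N-bound} give \eqref{pointwise}.

Setting $\bar u_T(t)=0$ at the exceptional times makes \eqref{pointwise} true for every $t$. If $\bar u_T$ is mean-square continuous, then both sides are continuous in $t$, and there are no exceptional times. Finally, \eqref{pointwise} for the horizons $T$ and $\infty$ gives
\[
\E|\bar z_T(t)-\bar z_\infty(t)|^2\le2\E|\bar z_T(t)|^2+2\E|\bar z_\infty(t)|^2\le K|x|^2e^{-\mu t},
\]
which implies \eqref{turnpike}.
\end{proof}

\begin{remark}
The representatives used in \cite{LWZ} have the form $\Theta_T(t,\alpha_t)\bar X_T(t)$, where $\Theta_T(\cdot,j)$ is deterministic and continuous (constant if $T=\infty$). Every process of this form is mean-square continuous, because $\bar X_T$ is and $\mathbb P(\alpha_r\ne\alpha_t)\to0$ as $r\to t$. Theorem \ref{thm-turnpike} therefore contains \cite[Theorem 5.2]{LWZ} at every $t\in[0,T]$.
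\end{remark}

The right side of \eqref{turnpike} is not small near the ends of $[0,T]$. Applied to the difference of the two optimal triples, the same tools give a bound that is small on the whole interval. For the state, this bound also appears as an intermediate line in the proof of \cite[Theorem 5.2]{LWZ}.

\begin{theorem}\label{thm-uniform}
Let (A1)--(A2) hold. There are $K,\mu>0$ such that, for all $T\in(0,\infty)$ and $(x,i)\in\R^n\times\cS$,
\[
\E|\bar z_T(t)-\bar z_\infty(t)|^2\le K|x|^2e^{-\mu T}\quad\text{for a.e. }t\in[0,T],\qquad
|V_T(x,i)-V_\infty(x,i)|\le K|x|^2e^{-\mu T}.
\]
For mean-square continuous representatives, the first estimate holds at every $t\in[0,T]$.
\end{theorem}

\begin{proof}
Put $\varepsilon=|x|e^{-\mu T/2}$, so that $\|\bar z_\infty\|_{T,\infty}\le K\varepsilon$ by \eqref{decay}. Let $\hat u=(\bar u_\infty-\bar u_T)\mathbf 1_{[0,T]}$ and $\hat z=(\hat X,\hat u)=\cL\hat u$. Then $\hat z=\bar z_\infty-\bar z_T$ on $[0,T]$. Subtracting the two criticality conditions gives
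\begin{equation}\label{difference}
\ip{G\hat z}{\cL v}_{0,T}=-\ip{G\bar z_\infty}{\cL v}_{T,\infty},\qquad v\in\cU[0,T].
\end{equation}

\emph{Step 1: the states and the values.} Take $v=\sigma\hat u$ in \eqref{difference}. By \eqref{coercive} and \eqref{energy}, $\|\hat u\|_{0,T}\le K\varepsilon$, and hence
\begin{equation}\label{difference-bound}
\sup_{t\in[0,T]}\|\hat X(t)\|+\|\hat z\|_{0,T}\le K\varepsilon.
\end{equation}
Since $\ip{G\bar z_T}{\hat z}_{0,T}=0$ by criticality, it follows that
\[
|V_\infty(x,i)-V_T(x,i)|=\big|\ip{G\hat z}{\hat z}_{0,T}+\ip{G\bar z_\infty}{\bar z_\infty}_{T,\infty}\big|\le K\varepsilon^2.
\]

\emph{Step 2: the controls.} Let $0\le t<s\le T$ with $h=s-t\le1$. For $w\in\cU[s,\infty)$, \eqref{invariance} gives $\Lambda\cL w=\cL\Lambda w$. Hence
\[
\ip{G\Lambda\bar z_\infty}{\cL w}_{s,\infty}=\ip{G\bar z_\infty}{\cL\Lambda w}_{s,\infty}=0,
\]
so $\Lambda\bar z_\infty$ is a critical trajectory on $[s,\infty)$. Its state at time $s$ is $(I-\Pi)\big(\bar X_\infty(s)-\bar X_\infty(t)\big)$. By \eqref{state} and \eqref{pointwise}, this state has norm at most $K\|\bar z_\infty\|_{t,s}\le K\sqrt h\,|x|e^{-\mu t/2}$. Proposition \ref{prop-decay} therefore yields
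\[
\|\Lambda\bar z_\infty\|_{T,\infty}\le Ke^{-\mu(T-s)/2}\sqrt h\,|x|e^{-\mu t/2}\le K\sqrt h\,\varepsilon.
\]
Now take $v=\sigma\Lambda\hat u\in\cU[t,T]$. By \eqref{difference}, \eqref{symmetric} and \eqref{commutator},
\[
\ip{G\hat z}{\cL v}_{t,T}=-\ip{G\Lambda\bar z_\infty}{\cL v}_{T,\infty}+\ip{G\bar z_\infty}{\Lambda\cL v-\cL v}_{T,\infty}\le K\sqrt h\,\varepsilon\|v\|_{t,T}.
\]
Insert this into \eqref{local} for $\hat z$, where $N\le K\varepsilon$ by \eqref{difference-bound}. We get $\|\hat u\|_{t,s}^2\le\|v\|_{t,T}^2\le Kh\varepsilon^2$. Lebesgue's differentiation theorem gives $\E|\hat u(t)|^2\le K\varepsilon^2$ for a.e.\ $t\in[0,T]$. Together with \eqref{difference-bound}, this is the first estimate. The last assertion follows by continuity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Dat} R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, \emph{SIAM J. Math. Anal.} 3 (1972), 428--445.

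\bibitem{GY} S. Geiss and J. Ylinen, Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs, \emph{Mem. Amer. Math. Soc.} 272 (2021); arXiv:1409.5322.

\bibitem{GMTT} G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, Model predictive control: for want of a local control Lyapunov function, all is not lost, \emph{IEEE Trans. Automat. Control} 50 (2005), 546--558.

\bibitem{GSS} L. Gr\"une, M. Schaller and A. Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, \emph{J. Differential Equations} 268 (2020), 7311--7341.

\bibitem{HLWX} Y. Hu, Z. Li, H. Wang and J. Xiong, Turnpike properties for exploratory stochastic linear-quadratic optimal control with indefinite cost functionals, arXiv:2610.41139 (2026).

\bibitem{LWZ} X. Li, F. Wu and X. Zhang, Turnpike properties for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2509.09358 (2025).

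\bibitem{MWY} H. Mei, R. Wang and J. Yong, Turnpike property of stochastic linear-quadratic optimal control problems in large horizons with regime switching I: Homogeneous cases, preprint (2025).

\bibitem{MY} L. Mou and J. Yong, Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method, \emph{J. Ind. Manag. Optim.} 2 (2006), 95--117.

\bibitem{Roc} R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, in \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970, 241--250.

\bibitem{Sun} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, \emph{SIAM J. Control Optim.} 59 (2021), 1804--1829.

\bibitem{SWY} J. Sun, H. Wang and J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, \emph{Chinese Ann. Math. Ser. B} 43 (2022), 999--1022.

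\bibitem{SY} J. Sun and J. Yong, Long-time behavior of zero-sum linear-quadratic stochastic differential games, arXiv:2406.02089 (2024).

\bibitem{WLZ} F. Wu, X. Li and X. Zhang, Open-loop and closed-loop solvabilities for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2409.01973 (2024).

\bibitem{Zhou} X. Zhou, Coupling of forward-backward stochastic differential equations on the Wiener space, and application on regularity, arXiv:2506.10213 (2025).

\end{thebibliography}

\end{document}
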